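\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\PFIN}{\mathrm{PFIN}}
\newcommand{\FIN}{\mathrm{FIN}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pr}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Probabilistic and Team PFIN-type Learning:\\
A Proof by Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ambainis proved that the probability hierarchy for Popperian finite learning
is decidable, has a system of notations, and is well-ordered in decreasing
order with type $\epsilon_0$. He also proved that teams can simulate
probabilistic learners with no loss in the success ratio.

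We give a short proof of all these results. One application of the
Heine--Borel theorem shows that every positive probability is covered by a
finite certificate. The certificate describes a gap in the hierarchy and is
also a strategy for the simulating team. Decidability, well-ordering and
simulation follow without transfinite induction.
\end{abstract}

\section{Introduction}

In inductive inference \cite{Gold}, a machine sees the values of a recursive
function and has to find a program for it. Finite learning ($\FIN$) gives the
machine a single attempt. Popperian finite learning ($\PFIN$) also demands
that the program be total, whether or not it is correct.

A probabilistic machine can learn more when the required probability of
success is lowered. The probabilities at which its power changes form the
probability hierarchy. Freivalds \cite{Freivalds} found the points
$1,\frac23,\frac35,\ldots$ of the hierarchy for $\FIN$. For $\PFIN$, Daley,
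Kalyanasundaram and Velauthapillai \cite{DKV,DK} listed all points down to
$\frac37$, and Kummer \cite{Kummer} compared teams by means of labeled trees.
Ambainis \cite{Ambainis} then described the whole hierarchy. It is the set
$\A$ of rationals generated by the rule recalled in Section \ref{s:descr}.

\begin{Theorem}[Ambainis \cite{Ambainis}]\label{t:main}\
\begin{enumerate}
\item For $0\le p<q\le1$, $\PFIN\pr p=\PFIN\pr q$ if and only if
$\A\cap[p,q)=\emptyset$.
\item $\A$ is well-ordered in decreasing order and has a system of notations.
\item Given rationals $p,q\in[0,1]$, one can decide whether
$\PFIN\pr p=\PFIN\pr q$.
\item Let $0<p\le 1$ and let $a$ be the least element of $\A$ with $a\ge p$.
Every $\PFIN\pr p$-learner can be simulated by a team with success ratio $a$
whose size depends only on $a$. For rational $p$, the team is computable from
$p$ and the learner.
\item The ordering type of $\A$ is $\epsilon_0$.
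\end{enumerate}
\end{Theorem}

The only earlier proof that we know is the one in \cite{Ambainis} (see also
the survey \cite{Survey}). It cuts each interval $[\frac1{n+1},\frac1n]$ into
a transfinite sequence of pieces and proves well-ordering piece by piece. It
then builds a system of notations, using a recursive algorithm for minimal
sets of tuples. A further transfinite induction produces simulations that
call one another. Decidability comes at the end of this chain.

We replace the chain by one finite object. A \emph{certificate} is a finite
set of pairs of rationals subject to one condition (Definition \ref{d:cert}).
Compactness gives a certificate covering any given probability (Theorem
\ref{t:cover}), and well-ordering is immediate from this. The decision
algorithm just searches for certificates. The simulating team is defined from
a certificate by one formula and verified by a telescoping sum. The system of
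notations becomes a consequence, and none of the other algorithms uses it. In
addition, our diagonalization needs no results on enumerating the halting
problem, and a coarse estimate replaces the long proof of the upper bound
$\epsilon_0$.

Several ingredients are borrowed. Labelings are due to Kummer \cite{Kummer};
we use them in the form given in \cite{Ambainis}. From \cite{Ambainis} we also
take the set $\A$, the use of a superadditive function to divide a team, the
idea of finding a predecessor by changing one argument of the rule, and the
estimates credited in Section \ref{s:type}. After taking reciprocals, the
binary case of the rule is the operation $(x+y+1)/2$ that generates the
fusible numbers of Erickson, Nivasch and Xu \cite{ENX}. Arguing at the infimum
of the counterexamples (``real induction'') is a standard method in that
subject \cite{ENX,BNP,NS}, and we use it as well. We do not rely on any
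theorem from these papers. Beyond textbook facts, we quote only Carruth's
classical bounds for ordinals, which \cite{Ambainis} also uses, and only for
part 5.

\section{Technical preliminaries}

\subsection{Notations}

We write $y_+$ for $\max(y,0)$. Strings are elements of $\N^*$, where
$\N=\{0,1,\ldots\}$, and $|\sigma|$ is the length of $\sigma$. A function is
identified with its sequence of values; $\sigma0^\omega$ is $\sigma$ followed
by zeros. A program \emph{extends} $\sigma$ if it halts on
$0,\ldots,|\sigma|-1$ with the values listed in $\sigma$. Tuples are finite,
and nonempty unless stated otherwise.

\subsection{Probabilistic and team learning}

A learning machine reads $f(0),f(1),\ldots$ and outputs at most one program,
its \emph{conjecture}. It \emph{learns} $f$ if the conjecture computes $f$. A
probabilistic machine may also toss a fair coin. A machine is \emph{Popperian}
if every conjecture that it can output, on any input, is total.

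A set $U$ of total recursive functions is in $\PFIN\pr p$ if some Popperian
probabilistic machine learns each $f\in U$ with probability at least $p$.
Without the word ``Popperian'' this defines $\FIN\pr p$. The set $U$ is in
$[k,n]\PFIN$ if there are $n$ deterministic Popperian machines such that each
$f\in U$ is learned by at least $k$ of them. Running a uniformly random member
of the team shows that $[k,n]\PFIN\subseteq\PFIN\pr{k/n}$.

Fix a probabilistic machine, and call a sequence of coin tosses a \emph{run}.
In one step the machine reads at most one value and tosses at most one coin.
So, on an input that begins with $\sigma$, its first $|\sigma|$ steps depend
only on $\sigma$ and the first $|\sigma|$ tosses. A run that outputs a
conjecture during these steps is \emph{active} at $\sigma$ if the conjecture
extends $\sigma$, and \emph{dead} at $\sigma$ otherwise. Let
\[ L(\sigma)=\Pr[\text{the run is not dead at }\sigma]. \]
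A run that is dead at $\sigma$ is dead at all extensions of $\sigma$. A
function that begins with $\sigma$ is learned with probability at most
$L(\sigma)$.

\subsection{Well-orderings and ordinals}

The ordinal $\epsilon_0$ is the least $\lambda$ with $\omega^\lambda=\lambda$.
Carruth \cite{Carruth} proved that, for well-ordered sets $X,Y$ of reals, the
type of $X\cup Y$ is at most the natural sum of their types, and the type of
$X+Y=\{x+y:x\in X,\,y\in Y\}$ is at most the natural product. These operations
add and multiply Cantor normal forms as polynomials, so the ordinals below
$\omega^{\omega^\xi}$ are closed under both. We need only the following
consequence.

\begin{Theorem}[Carruth \cite{Carruth}]\label{t:carruth}
If $X,Y$ are well-ordered sets of reals of types less than
$\omega^{\omega^\xi}$, then so are $X\cup Y$ and $X+Y$.
\end{Theorem}

\subsection{Systems of notations}

Let $A\subseteq\Q$ be well-ordered in decreasing order. An element $p$ other
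than the maximum is a \emph{successor} if $A$ has a least element above $p$
(the \emph{predecessor} of $p$), and a \emph{limit} otherwise. Following
\cite{Ambainis}, a \emph{system of notations} for $A$ is an algorithm that
tells whether a given rational $p$ is the maximum, a successor, a limit, or
outside $A$. For a successor it returns the predecessor. For a limit it
returns a program for a strictly decreasing sequence in $A$ converging to $p$.

\section{Decidability result}

We first rewrite the rule that generates $\A$ (Section \ref{s:descr}). Section
\ref{s:cert} contains the compactness argument, and Section \ref{s:label}
turns labelings into teams. The remaining three subsections deduce parts 1--4
of Theorem \ref{t:main}.

\subsection{Description of probability hierarchy}\label{s:descr}

The set $\A$ is the smallest set that contains $1$ and obeys this rule: if
$p_1,\ldots,p_s\in\A$ and $p,q_1,\ldots,q_s\in[0,1]$ satisfy
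\[ q_1+\cdots+q_s=p,\qquad \frac{p}{q_i+1-p}=p_i\quad(i=1,\ldots,s), \]
then $p\in\A$.

It is easier to measure probability in units of $p$. A learner then owns
$z=1/p$ units and needs one unit of correct conjectures. Suppose that it
spends one unit on conjectures, and a share $w_i$ of them agrees with the
$i$-th continuation of the input. On that continuation, $z-1+w_i$ units remain
unrefuted. To retain $y_i$ units there, it needs the share $(y_i-z+1)_+$.

For a tuple $y=(y_1,\ldots,y_s)$ of reals, the sum $\sum_i(y_i-z+1)_+$ is
continuous in $z$ and decreases strictly from $+\infty$ until it reaches $0$.
Let $\Phi(y)$ be the unique $z$ at which it equals $1$. Then
\begin{equation}\label{e:phi}
\Phi(y)\le z\iff\sum_i(y_i-z+1)_+\le1,
\end{equation}
and the same holds with both inequalities strict. The right side of
(\ref{e:phi}) says that $\sum_{i\in I}(y_i-z+1)\le 1$ for every nonempty set
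$I$ of indices. Hence
\begin{equation}\label{e:max}
\Phi(y)=\max_{I\ne\emptyset}\ \frac{\sum_{i\in I}y_i+|I|-1}{|I|}.
\end{equation}
Thus $\Phi$ is continuous, nondecreasing in each entry, and at least as large
as each entry. Deleting entries does not increase it.

Let $\B$ be the smallest set that contains $1$ and is closed under $\Phi$. By
(\ref{e:max}), it is a recursively enumerable set of rationals, all at least
$1$. A \emph{decomposition} of $b$ is a tuple $(b_1,\ldots,b_s)$ of elements
of $\B$, with $s\ge2$, whose \emph{weights} $w_i=b_i-b+1$ are positive and
have sum $1$. In this case $b=\Phi(b_1,\ldots,b_s)$ and $b-1<b_i<b$.

\begin{Lemma}\label{l:basic}\
\begin{enumerate}
\item[(a)] $\A=\{1/b:b\in\B\}$.
\item[(b)] Every $b\in\B\setminus\{1\}$ has a decomposition whose entries are
generated in fewer steps than $b$.
\item[(c)] If $b\in\B$, then $b+1-\frac1s\in\B$ for all $s\ge1$, and
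$b+1\in\B$. In particular, $\B$ contains all positive integers.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (b), take the last application of $\Phi$ in a shortest derivation of $b$
and delete the entries that are at most $b-1$. The remaining weights are
positive and have sum $1$. At least two entries remain, since a single one
would be equal to $b$.

For (a), the second equation of the rule says that $q_i/p=1/p_i-1/p+1$. So the
rule applies exactly when these numbers are nonnegative and have sum $1$.
After taking reciprocals, every application of the rule is therefore an
application of $\Phi$, and every decomposition is an application of the rule.
Both inclusions follow by induction.

For (c), $\Phi$ maps $s$ copies of $b$ to $b+1-\frac1s$. Doing this twice with
$s=2$ gives $b+1$.
\end{proof}

\subsection{Technical lemmas: certificates}\label{s:cert}

Let $C$ be a finite set of pairs $(b,c)$ with $b\in\B$, $c\in\Q$ and $b<c$.
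The intended meaning of a pair is that a team with $b$ units can simulate any
learner with fewer than $c$ units. For real $y\ge1$ put
\[ \rho_C(y)=\min\{b:(b,c)\in C,\ y<c\}, \]
provided that this set is nonempty. We apply $\rho_C$ to tuples entrywise.

\begin{Definition}\label{d:cert}
$C$ is a \emph{certificate} if, for every $(b,c)\in C$ and every tuple $y$ of
reals $\ge1$,
\begin{equation}\label{e:cert}
\Phi(y)<c\ \Longrightarrow\ \Phi(\rho_C(y))\le b.
\end{equation}
A real $x$ is \emph{covered} if some certificate contains a pair $(b,c)$ with
$b\le x<c$.
\end{Definition}

In (\ref{e:cert}), $\rho_C(y)$ is defined because $y_i\le\Phi(y)<c$. Adding
pairs to $C$ can only lower $\rho_C$, so it preserves (\ref{e:cert}) for the
old pairs.

For example, $\{(1,\frac32),(\frac32,\frac53)\}$ is a certificate. Tuples of
length one always satisfy (\ref{e:cert}). A longer tuple has
$\Phi\ge\frac32$. If it has $\Phi<\frac53$, then it consists of two entries
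below $\frac43$, so $\rho_C$ maps it to $(1,1)$, and $\Phi(1,1)=\frac32$.

Let $k_C$ be the least common denominator of the first coordinates in $C$. Let
$E_C$ consist of $1$ and the second coordinates. Rounding $y\ge 1$ down to the
nearest element of $E_C$ does not change $\rho_C(y)$.

\begin{Lemma}\label{l:cert}\
\begin{enumerate}
\item[(a)] Let $C$ be a certificate. If $a\in\B$, $(b,c)\in C$ and $a<c$, then
$a\le b$. Equivalently, $a\le\rho_C(a)$ whenever $a\in\B$ and $\rho_C(a)$ is
defined.
\item[(b)] The set of certificates is recursively enumerable.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We use induction on the derivation of $a$. The case $a=1$ is clear. If
$a=\Phi(y)<c$ and the claim holds for the entries of $y$, then
$a\le\Phi(\rho_C(y))\le b$.

(b) Since $\B$ is enumerable, it suffices to decide (\ref{e:cert}). If $y$
violates it, then $\sum_i(\rho_C(y_i)-b+1)_+>1$. Each positive term is at
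least $1/k_C$, so some $k_C+1$ or fewer terms already have sum greater than
$1$. Keep the corresponding entries and round them down to $E_C$. The new
tuple still violates (\ref{e:cert}). So only finitely many tuples have to be
tested.
\end{proof}

The next theorem is the main step of the proof.

\begin{Theorem}\label{t:cover}
Every real $x\ge1$ is covered.
\end{Theorem}

\begin{proof}
Suppose not, and let $x$ be the infimum of the reals $\ge1$ that are not
covered. Then all of $[1,x)$ is covered. We construct a certificate with a
pair $(b,c)$ such that $b\le x<c$. It covers all of $[x,c)$, which contradicts
the choice of $x$.

\emph{Small entries.} If $x\ge2$, let a pair $(b',d)$ of a certificate $C_0$
cover $x-1$, and put $b_0=b'+1$. If $x<2$, put $C_0=\emptyset$ and $d=b_0=1$.
In both cases $b_0\in\B$, $b_0\le x$, $d\ge1$, $d>x-1$, and
\begin{equation}\label{e:small}
\rho_{C_0}(u)\le b_0-1\quad\text{whenever }1\le u<d.
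\end{equation}

\emph{Large entries.} Let $\delta=(d-x+1)/2>0$. Let $K$ be the set of tuples
$y$ of length at least $2$ with all $y_i\ge d$ and $\Phi(y)\le x+\delta$. For
such a tuple and $z=x+\delta$, each term in (\ref{e:phi}) is at least
$\delta$. So its length is at most $1/\delta$, and its entries lie in
$[d,x+\delta]$. Thus $K$ is a finite disjoint union of closed bounded subsets
of Euclidean spaces, and it is compact.

Consider $y\in K$ with $\Phi(y)\le x$. The numbers $y_i-x+1$ are positive,
there are at least two of them, and their sum is at most $1$. Therefore each
$y_i$ is less than $x$, and is covered by a pair $(b_i,c_i)$ of some
certificate. Put
\[ O_y=\{(u_1,\ldots,u_s):u_i<c_i\text{ for all }i\},\qquad
b_y=\Phi(b_1,\ldots,b_s). \]
Then $O_y$ is an open neighborhood of $y$, $b_y\in\B$, and
$b_y\le\Phi(y)\le x$.

The sets $O_y$, together with the nested open sets $\{u:\Phi(u)>c\}$ for
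rational $c\in(x,x+\delta]$, form an open cover of $K$. Hence there are one
such $c$ and a finite set $Y$ such that every $u\in K$ with $\Phi(u)\le c$
lies in $O_y$ for some $y\in Y$.

\emph{The certificate.} Let $b$ be the largest of $b_0$ and the $b_y$ with
$y\in Y$. Then $b\in\B$ and $b\le x<c$. Let $C$ be the union of $C_0$, the
certificates chosen for the entries of the tuples in $Y$, and $\{(b,c)\}$. We
have to check (\ref{e:cert}) only for $(b,c)$. So let $u$ be a tuple of reals
$\ge1$ with $\Phi(u)<c$. We show that
\[ \sum_i(\rho_C(u_i)-b+1)_+\le1. \]
By (\ref{e:small}), entries below $d$ contribute $0$, and we delete them. If
at most one entry remains, the sum is at most $1$, because $u_i<c$ implies
$\rho_C(u_i)\le b$. Otherwise the remaining tuple $u$ is in $K$, and hence in
some $O_y$ with $y\in Y$. Then $\rho_C(u_i)\le b_i$ for all $i$, so
$\Phi(\rho_C(u))\le b_y\le b$. By (\ref{e:phi}), this is the required
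inequality.
\end{proof}

\begin{Corollary}\label{c:floor}
For every real $x\ge1$, the set $\B\cap[1,x]$ has a largest element
$\beta(x)$. Every pair $(b,c)$ that covers $x$ has $b=\beta(x)$. The function
$\beta$ is computable on rationals.
\end{Corollary}

\begin{proof}
A covering pair exists by Theorem \ref{t:cover}, and $\B\cap(b,c)=\emptyset$
by Lemma \ref{l:cert}(a). To find such a pair, enumerate the certificates.
\end{proof}

\subsection{Technical lemmas: labelings}\label{s:label}

We describe a team by two numbers at each string $\sigma$. The first counts
the machines that output a conjecture at $\sigma$. The second counts the
earlier conjectures that are assigned to follow $\sigma$.

\begin{Definition}
An \emph{$n$-labeling} is a pair of computable functions
$\nu_1,\nu_2:\N^*\to\N$ such that
\begin{enumerate}
\item[(i)] $\nu_2$ is $0$ at the empty string, and for each $\sigma$ the list
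of all $i$ with $\nu_2(\sigma i)>0$ is finite and computable from $\sigma$;
\item[(ii)] $\sum_i\nu_2(\sigma i)\le\nu_1(\sigma)+\nu_2(\sigma)$ for every
$\sigma$;
\item[(iii)] the sum of $\nu_1$ over the prefixes of any string is at most
$n$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{l:team}
From an $n$-labeling one can effectively construct $n$ deterministic Popperian
machines with the following property. If $\nu_1+\nu_2\ge k$ at infinitely many
prefixes of $f$, then at least $k$ of the machines learn $f$.
\end{Lemma}

\begin{proof}
We define sets $S(\sigma)\subseteq\{1,\ldots,n\}$ of size
$\nu_1(\sigma)+\nu_2(\sigma)$ by recursion, always choosing the least
available indices. The strings $\sigma i$ \emph{inherit} disjoint subsets of
$S(\sigma)$ of sizes $\nu_2(\sigma i)$. This is possible by (ii). Each
$S(\tau)$ consists of the indices inherited by $\tau$ and $\nu_1(\tau)$
indices that occur at no proper prefix of $\tau$. These exist by (iii).

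Machine $j$ waits for the first prefix $\sigma$ of its input with
$j\in S(\sigma)$, and outputs the following program. The program lists the
values in $\sigma$, and then repeatedly appends the value $i$ for which the
extended string inherits $j$. If at some point there is no such $i$, it
continues with zeros forever. By (i), this program is total.

The prefixes $\sigma$ of $f$ with $j\in S(\sigma)$ are consecutive, and all
but the first inherit $j$. If there are infinitely many, machine $j$ learns
$f$. For a long enough prefix $\sigma$, this is the case for every
$j\in S(\sigma)$. Choose such a prefix with $|S(\sigma)|\ge k$.
\end{proof}

\subsection{Universal diagonalization}

\begin{Theorem}\label{t:diag}
For every $b\in\B$ there is a set $U\in\PFIN\pr{1/b}$ that is not in
$\FIN\pr p$ for any $p>1/b$.
\end{Theorem}

\begin{proof}
By Lemma \ref{l:basic}(b), there is a finite tree with a number $a_v\in\B$ at
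each vertex $v$ such that the root carries $b$, the leaves carry $1$, and the
children $v_1,\ldots,v_s$ of each inner vertex $v$ carry a decomposition of
$a_v$. We write $w_i=a_{v_i}-a_v+1$ for its weights. Let $k$ be a common
denominator of all the $a_v$.

Let $M_0,M_1,\ldots$ be an effective list of all probabilistic learning
machines. For each $e$ separately, we attach strings $\sigma_v$ to vertices.
The root gets the one-term string $e$. Suppose that an inner vertex $v$ has
received $\sigma_v$. Let $H_t$ be the event that $M_e$, on input
$\sigma_v0^\omega$, outputs within $t$ steps a program that computes each
value of $\sigma_v$ correctly within $t$ steps. Let $t_v$ be the least $t$
with $\Pr[H_t]>1/b$. If it exists, the child $v_i$ gets the string
$\sigma_v0^{t_v}i$, for $i=1,\ldots,s$. If it does not exist, or if $v$ is a
leaf, put $t_v=\infty$. Let $U$ consist of the functions $\sigma_v0^\omega$
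with $t_v=\infty$, for all $e$.

\emph{A team for $U$.} For all $e$ and all attached strings, put
\begin{gather*}
\nu_1(e)=k,\qquad \nu_2(\sigma_v0^j)=k\quad(1\le j\le t_v),\\
\nu_2(\sigma_{v_i})=kw_i,\qquad
\nu_1(\sigma_{v_i})=k(1-w_i)=k(a_v-a_{v_i}).
\end{gather*}
All other labels are $0$. The relations $j\le t_v$ and $j=t_v$ are decidable,
so the labels are computable and (i) holds. Condition (ii) follows from
$\sum_iw_i=1$. The sum in (iii) telescopes and is at most $k+k(b-1)=kb$. We
have $\nu_1+\nu_2=k$ at every nonempty prefix of a function in $U$. By Lemma
\ref{l:team}, $U\in[k,kb]\PFIN\subseteq\PFIN\pr{1/b}$.

\emph{No machine does better.} Suppose that $M_e$ learns each $f\in U$ with
probability greater than $1/b$, and consider the strings attached for this
$e$. We walk down the tree, keeping $L(\sigma_v)\le a_v/b$. This holds at the
root.

At an inner vertex $v$, the number $t_v$ is finite. Otherwise
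$\sigma_v0^\omega$ would be in $U$, and then $\Pr[H_t]>1/b$ for large $t$. Let
$H=H_{t_v}$. A run in $H$ is not dead at $\sigma_v$, but it is dead at all the
strings $\sigma_{v_i}$ except at most one. Since $\sum_iw_i=1$, there is an
$i$ such that at least the fraction $1-w_i$ of $H$ is dead at $\sigma_{v_i}$.
For this $i$,
\[ L(\sigma_{v_i})\le L(\sigma_v)-\frac{1-w_i}{b}\le\frac{a_{v_i}}{b}. \]
We end at a leaf $v$. There $\sigma_v0^\omega\in U$ and $L(\sigma_v)\le1/b$, a
contradiction.
\end{proof}

\subsection{Well-ordering and system of notations}

\begin{Lemma}\label{l:wo}
$\B$ is well-ordered.
\end{Lemma}

\begin{proof}
Let $x$ be the infimum of a nonempty set $S\subseteq\B$, and let $(b,c)$ cover
$x$. By Lemma \ref{l:cert}(a), $S$ has no element in $(x,c)$. Hence $x\in S$.
\end{proof}

For $x\in\B\setminus\{1\}$, let $x^-=\sup(\B\cap[1,x))$. Then $x^-\in\B$,
because $\beta(x^-)$ is also an upper bound of $\B\cap[1,x)$. We put $1^-=0$,
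and $\beta(y)=0$ for $y<1$.

\begin{Lemma}\label{l:pred}
The function $x\mapsto x^-$ is computable on $\B$.
\end{Lemma}

\begin{proof}
Let $x\in\B$ and $x>1$. By Corollary \ref{c:floor}, we can find a certificate
$C$ with a pair $(x,c)$. Let $T$ be the set of tuples $t$ of length at least
$2$ such that $\Phi(t)\le x$ and each $t_i$ is a first coordinate in $C$
greater than $x-1$. The numbers $t_i-x+1$ are at least $1/k_C$ and have sum at
most $1$. So $T$ is finite and can be listed, and all $t_i$ are less than $x$.
We claim that $x^-$ is the largest of the following numbers:
\begin{enumerate}
\item[(a)] $\beta(x-1)+1$;
\item[(b)] $\Phi(t)$, for $t\in T$ with $\Phi(t)<x$;
\item[(c)] $\Phi(t_1,\ldots,t_j^-,\ldots,t_s)$, for $t\in T$ with $\Phi(t)=x$
and $1\le j\le s$.
\end{enumerate}
This reduces the computation to finitely many smaller arguments. The recursion
terminates by Lemma \ref{l:wo}.

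First, each listed number is at most $x^-$. For (a), this is clear if $x<2$.
If $x\ge2$, it follows because $\beta(x-1)+1-\frac1s\in\B\cap[1,x)$ for all
$s$. For (b) it is clear. For (c), replace $t_j$ by any $u<t_j$ in
$\B\cup\{0\}$. This lowers a positive term in (\ref{e:phi}) with $z=x$, so the
new value of $\Phi$ is less than $x$. The new value is in $\B$, since an entry
$0$ can be deleted without changing it. So it is at most $x^-$. Now take the
supremum over $u$ and use the continuity of $\Phi$.

Second, each $z\in\B\cap[1,x)$ is at most one of the listed numbers. For $z=1$
take (a). Otherwise let $(z_1,\ldots,z_s)$ be a decomposition of $z$. If some
$z_i\le x-1$, then $z<z_i+1\le\beta(x-1)+1$. If not, put $t_i=\rho_C(z_i)$.
Then $t_i\ge z_i$ by Lemma \ref{l:cert}(a), and $\Phi(t)\le x$ by
(\ref{e:cert}). So $t\in T$. If $\Phi(t)<x$, we use $z\le\Phi(t)$ and (b). If
$\Phi(t)=x$, then $z_j<t_j$ for some $j$. Hence $z_j\le t_j^-$, and $z$ is at
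most the corresponding number in (c).
\end{proof}

\begin{Theorem}\label{t:notations}
$\A$ is well-ordered in decreasing order and has a system of notations.
\end{Theorem}

\begin{proof}
The first statement follows from Lemmas \ref{l:basic}(a) and \ref{l:wo}. A
rational $p$ is in $\A$ exactly when $0<p\le1$ and $x=1/p$ satisfies
$\beta(x)=x$. The maximum is $1$. For any other $p\in\A$, compute $x^-$. If
$x^-<x$, then $p$ is a successor with predecessor $1/x^-$. If $x^-=x$, then
$p$ is a limit. In this case the numbers $\beta(x-\frac{x-1}n)$, $n\ge1$, are
less than $x$, are nondecreasing, and converge to $x$. Delete repetitions and
take reciprocals.
\end{proof}

\subsection{Universal simulation}

The team will keep at least $\rho_C(y)$ units unrefuted whenever the simulated
machine has $y$ units unrefuted and at least one unit active.

\begin{Lemma}\label{l:sim}
Let $C$ be a certificate, $(b,c)\in C$ and $k=k_C$. Let $x\in[1,c)$ be
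rational, and let $M$ be a Popperian probabilistic machine. From these data
one can compute a $[k,kb]\PFIN$-team that learns every function that $M$
learns with probability greater than $1/x$.
\end{Lemma}

\begin{proof}
Put $\ell(\sigma)=xL(\sigma)$. Call $\sigma$ a \emph{checkpoint} if the
probability of being active at $\sigma$ is at least $1/x$. At a checkpoint we
have $1\le\ell(\sigma)<c$, so $r(\sigma)=\rho_C(\ell(\sigma))$ is defined and
lies in $[1,b]$.

Let $\sigma$ be a checkpoint and let $\tau$ extend $\sigma$. Let
$w_\sigma(\tau)$ be the probability that the conjecture extends $\tau$,
conditioned on the run being active at $\sigma$. Only finitely many
conjectures are output in $|\sigma|$ steps, and they are total. So all these
quantities are computable rationals, and we can list the finitely many $i$
with $w_\sigma(\tau i)>0$. We have $w_\sigma(\sigma)=1$ and
$\sum_iw_\sigma(\tau i)=w_\sigma(\tau)$. The fraction $1-w_\sigma(\tau)$ of
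the runs active at $\sigma$ is dead at $\tau$. Therefore
\begin{equation}\label{e:loss}
\ell(\tau)\le\ell(\sigma)-1+w_\sigma(\tau).
\end{equation}

\emph{Dividing the team.} For $0\le w\le1$, define
\[ g_\sigma(w)=\max\Bigl\{\sum_j(\rho_C(y_j)-r(\sigma)+1)_+\ :\
\sum_j(y_j-\ell(\sigma)+1)_+\le w\Bigr\}. \]
Here $y$ ranges over tuples of reals $\ge1$, including the empty one. A
nonempty tuple that meets the constraint has $\Phi(y)\le\ell(\sigma)$, and $C$
contains a pair $(r(\sigma),c')$ with $\ell(\sigma)<c'$. By (\ref{e:cert}) and
(\ref{e:phi}), the sum being maximized is defined and is at most $1$. So the
maximum exists and belongs to $\{0,\frac1k,\ldots,1\}$. It is computable for
rational $w$, because tuples of at most $k$ elements of $E_C$ suffice.
Concatenating tuples gives
\begin{equation}\label{e:super}
g_\sigma(w)+g_\sigma(w')\le g_\sigma(w+w')\qquad(w+w'\le1).
\end{equation}
In particular, $g_\sigma(0)=0$.

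\emph{The labeling.} Put
\[ \nu_2(\tau)=k\,g_\sigma(w_\sigma(\tau)), \]
where $\sigma$ is the longest checkpoint that is a proper prefix of $\tau$. If
there is none, put $\nu_2(\tau)=0$. Put $\nu_1(\tau)=k-\nu_2(\tau)$ if $\tau$
is a checkpoint, and $\nu_1(\tau)=0$ otherwise.

Condition (i) holds because $g_\sigma(0)=0$. By (\ref{e:super}), the sum
$\sum_i\nu_2(\tau i)$ is at most $kg_\tau(1)\le k$ if $\tau$ is a checkpoint,
and at most $\nu_2(\tau)$ if it is not. This proves (ii).

For (iii), let $\sigma$ and $\tau$ be consecutive checkpoints among the
prefixes of a string. By (\ref{e:loss}), the one-entry tuple $(\ell(\tau))$
meets the constraint in the definition of $g_\sigma(w_\sigma(\tau))$. Hence
$\nu_2(\tau)\ge k(r(\tau)-r(\sigma)+1)$, that is,
\[ \nu_1(\tau)\le k\,(r(\sigma)-r(\tau)). \]
The first checkpoint has $\nu_1=k$. So the sum of $\nu_1$ is at most
$k+k(b-1)=kb$, and we have a $kb$-labeling.

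If $M$ learns $f$ with probability greater than $1/x$, then every long enough
prefix of $f$ is a checkpoint. At checkpoints $\nu_1+\nu_2=k$, so Lemma
\ref{l:team} gives the team.
\end{proof}

\begin{Theorem}\label{t:sim}
For each $b\in\B$ there is a $k$ such that $\PFIN\pr p=[k,kb]\PFIN$ for all
$p\in(0,1]$ with $\beta(1/p)=b$. For rational $p$, the team is computable from
$p$ and the probabilistic machine.
\end{Theorem}

\begin{proof}
The inclusion $\supseteq$ holds because $1/b\ge p$. For the converse, take a
certificate with a pair $(b,c)$ that covers $1/p$, and a rational $x$ with
$1/p<x<c$. If $p$ is rational, both can be found by search. Since $p>1/x$,
Lemma \ref{l:sim} gives a team with success ratio $1/b$. To make its size
independent of $p$, regard this team as a probabilistic machine with success
probability $1/b$. Then apply the same construction again, using the first
enumerated certificate that covers $b$.
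\end{proof}

\begin{Theorem}\label{t:decide}
For $0\le p<q\le1$, $\PFIN\pr p=\PFIN\pr q$ if and only if
$\A\cap[p,q)=\emptyset$. For rational $p$ and $q$, this condition is
decidable.
\end{Theorem}

\begin{proof}
If $1/b\in[p,q)$ for some $b\in\B$, Theorem \ref{t:diag} separates the two
classes. This always happens for $p=0$, since $\B$ is unbounded. For $p>0$,
the condition $\A\cap[p,q)=\emptyset$ means that $\beta(1/p)=\beta(1/q)$. It
is decidable by Corollary \ref{c:floor}, and by Theorem \ref{t:sim} it implies
that the classes are equal.
\end{proof}

Theorems \ref{t:notations}, \ref{t:sim} and \ref{t:decide} give parts 1--4 of
Theorem \ref{t:main}.

\section{Relative complexity}\label{s:type}

Let $\alpha(x)$ be the ordering type of $\B\cap[1,x)$. We bound $\alpha(c+1)$
from both sides in terms of $\alpha(c)$. The lower bound is the argument of
\cite[Section 4]{Ambainis}, written for reciprocals. The same construction
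gives the tame fusible numbers of \cite{ENX}.

\begin{Lemma}\label{l:lower}
If $c\in\B$ and $y<c+1$, then $\B\cap(y,c+1)$ has type at least
$\omega^{\alpha(c)}$.
\end{Lemma}

\begin{proof}
We use transfinite induction on $c$. For $c=1$ we have $\omega^{\alpha(c)}=1$,
and the set is nonempty by Lemma \ref{l:basic}(c).

Let $c>1$ and $h(u)=(u+c+1)/2$. On $[c-1,c+1)$ we have $h(u)=\Phi(u,c)$. So
$h$ maps $\B\cap[c-1,c+1)$ into itself and preserves order. Take any
$b\in\B\cap[c-1,c)$; this set contains a positive integer. The interval
$J=(2b+1-c,\,b+1)$ lies in $[c-1,c+1)$, and $h$ maps its left end to its right
end. Hence $J,h(J),h(h(J)),\ldots$ are disjoint intervals that follow one
another and converge to $c+1$. By the inductive assumption for $b$, each of
them contains a subset of $\B$ of type $\omega^{\alpha(b)}$. All but finitely
many lie in $(y,c+1)$, so the type of $\B\cap(y,c+1)$ is at least
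$\omega^{\alpha(b)+1}$. Finally, the supremum of $\alpha(b)+1$ over these $b$
is $\alpha(c)$.
\end{proof}

For the upper bound we use an observation from \cite[Section 3.5.1]{Ambainis}:
on suitable intervals, decompositions have bounded length and their entries
lie well below the decomposed number. We avoid any finer analysis by allowing
one more exponential.

\begin{Lemma}\label{l:upper}
If $c\in\B$, then $\alpha(c+1)\le\omega^{\omega^{\alpha(c)}}$.
\end{Lemma}

\begin{proof}
Let $\gamma=\omega^{\omega^{\alpha(c)}}$. It suffices to show that
$\alpha(y)<\gamma$ for each $y<c+1$. By transfinite induction, we may assume
that $\alpha(b+1)<\gamma$ for all $b<c$ in $\B$. This also holds for $b=0$. If
$c^-=c$, we are done.

Otherwise let $b=c^-<c$. Fix $y\in(b+1,c+1)$ and put $\delta=c+1-y$. Consider
a decomposition $(z_1,\ldots,z_s)$ of some $z\in\B\cap[b+1,y)$. Each $z_i$ is
greater than $z-1\ge b$, and hence at least $c$. So each weight is greater
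than $\delta$. It follows that $s<1/\delta$ and $z_i<z-\delta$ for all $i$.

Now suppose that $u\ge b+1$ and $\alpha(u)<\gamma$, and let $X=\B\cap[1,u)$.
Every element of $\B$ below $\min(u+\delta,y)$ either lies in $X\cup\{1\}$ or
has the form
\[ \frac{z_1+\cdots+z_s+s-1}{s}\qquad\text{with }s<1/\delta
\text{ and }z_1,\ldots,z_s\in X. \]
By Theorem \ref{t:carruth}, $\alpha(\min(u+\delta,y))<\gamma$. Starting from
$u=b+1$, we reach $y$ in finitely many such steps.
\end{proof}

\begin{Theorem}
The ordering type of $\A$ in decreasing order is $\epsilon_0$.
\end{Theorem}

\begin{proof}
This type is $\lambda=\sup_n\alpha(n)$. Every positive integer $n$ is in $\B$,
so
\[ \omega^{\alpha(n)}\le\alpha(n+1)\le\omega^{\omega^{\alpha(n)}}. \]
The right inequality and $\alpha(1)=0$ give $\alpha(n)<\epsilon_0$ for all
$n$. Hence $\lambda\le\epsilon_0$. The left inequality gives
$\omega^\lambda\le\lambda$. Hence $\lambda\ge\epsilon_0$.
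\end{proof}

This completes the proof of Theorem \ref{t:main}.

\section{Probabilistic versus team learning}

As in \cite{Ambainis}, the simulation shows that each rational success ratio
has a best team size.

\begin{Corollary}
For all integers $1\le m\le n$ there is a $k$ such that
$\PFIN\pr{m/n}=[mk,nk]\PFIN$. Consequently,
$[ml,nl]\PFIN\subseteq[mk,nk]\PFIN$ for all $l\ge1$.
\end{Corollary}

\begin{proof}
Let $b=\beta(n/m)$ and take $k$ from Theorem \ref{t:sim}. Taking $m$ copies of
a $[k,kb]$-team gives an $[mk,mkb]$-team. Since $mkb\le nk$, we can fill it up
to size $nk$ with machines that output nothing. Conversely, every team with
success ratio $m/n$ gives a probabilistic machine with success probability at
least $m/n$.
\end{proof}

\section{Conclusion}

We have derived the decidability and the well-ordering of the $\PFIN$
hierarchy, its system of notations and the universal simulation from one fact:
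every point is covered by a finite certificate. The ordering type then follows
from two estimates. On the way to $\epsilon_0$, Ambainis also gives an exact
formula for the types of initial segments of $\A$. Our argument does not need
that formula, and we have not reproved it.

The search for a certificate comes with no useful bound on its running time,
so it does not answer the question in \cite{Ambainis} about the complexity of
the decision problem. Another question is whether certificates exist for
unrestricted $\FIN$, whose hierarchy is studied by other methods in
\cite{AAFS}. Theorem \ref{t:diag} already applies to $\FIN$. Lemma \ref{l:sim}
does not, because the team has to evaluate the conjectures of the machine that
it simulates.

\end{document}
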